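\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{The Gauss-Newton method for convex composite optimization: an exact convergence criterion and small step bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a quasi-regular initial point and a majorant condition, we give a semi-local convergence criterion for the Gauss-Newton method which contains that of Ferreira, Gon\c calves and Oliveira, and we prove that no weaker criterion can be based on the same data. For a regular initial point and the Euclidean norm, we then remove the hypothesis that the step bound $\Delta$ exceeds the estimate $\xi$ of the first step. For every convex outer function, a bound of order $\xi^2$ suffices. This order is optimal among conditions independent of the dimension. If $\xi$ is below a threshold depending on the dimension, every $\Delta>0$ is allowed.

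\noindent\textsc{AMSC: 47J15, 65H10, 90C30.}
\end{abstract}

\section{Introduction}

Let $h:\R^m\to\R$ be convex, with a nonempty set $C$ of minimizers, and let $F:\R^n\to\R^m$ be continuously differentiable. We study the problem
\begin{equation}\label{eq:p}
\min\; h(F(x)),
\end{equation}
which is solved by every point satisfying the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C.
\end{equation}
The Gauss-Newton method of Burke and Ferris \cite{BF} minimizes $h(F(x_k)+F'(x_k)d)$ over $\|d\|\le\Delta$ and takes a minimizer which is shortest up to a factor $\eta\ge1$.

Local convergence of this method was established in \cite{BF,LW}. Li and Ng \cite{LN} introduced quasi-regularity and proved a semi-local theorem, and Ferreira, Gon\c calves and Oliveira \cite{FGO} proved one under a majorant condition. To fix ideas, let $F'$ be $K$-Lipschitz, let the quasi-regular bound be a constant $\beta$, and put $\xi=\eta\beta\,d(F(x_0),C)$. Apart from a condition on the size of the domain, the theorem of \cite{FGO} then requires
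\[
\eta\beta K\xi\le1\qquad\mbox{and}\qquad\Delta\ge\xi .
\]
Our aim is to determine how far each of these requirements can be weakened.

Theorem~\ref{th:main} gives, for general majorant and bound functions, a criterion which is sufficient and, in the worst case, necessary. In the situation above, with $\Delta\ge\xi$, it reads $\eta\beta K\xi<2$. Theorem~\ref{th:small} treats small $\Delta$. Here the steps cannot reach the solutions of the linearized inclusion, so they depend on all of $h$ and not only on $C$. For regular points and the Euclidean norm, we show that $\Delta\ge3\beta K\xi^2$ can replace $\Delta\geq\xi$, with no sharpness or growth assumption on $h$. No lower bound on $\Delta$ is needed when $\beta K\xi$ is below a constant depending only on $n$. Theorem~\ref{th:lower} shows that the order $\beta K\xi^2$ is optimal and that the dependence on $n$ cannot be avoided.

Later work on the method includes the weak Robinson condition \cite{LN2}, center-majorant functions and restricted domains \cite{ACH,AG}, and Riemannian manifolds \cite{AUY}. A proximal variant is analyzed in \cite{HLY} under a weak sharp minima assumption. To our knowledge, this literature contains neither a necessity result for the quasi-regular class nor a semi-local theorem in which the step bound prevents the linearized inclusion from being solved. The sufficiency half of Theorem~\ref{th:main} uses a classical device, a recurrence for the residuals, as in the Newton-Mysovskikh theorem \cite[Section 12.4]{OR} and in \cite{AH}. The main contributions are its converse and Theorems~\ref{th:small} and~\ref{th:lower}. For the former of these we perturb an inequality for the ball-proximal point method \cite{GLRR} and adapt the mean width argument for self-contracted curves \cite{MP,DDDL,DDD}.

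Section~\ref{sec:aux} fixes notation and proves two geometric lemmas. Section~\ref{sec:pre} contains the algorithm, the regularity conditions and the criterion. The theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:conv} and~\ref{sec:opt}. Section~\ref{sec:special} derives explicit conditions.

\subsection{Notation and auxiliary results}\label{sec:aux}

Unless specified, the norms on $\R^n$ and $\R^m$ are arbitrary. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $d(x,W)$ for the distance from $x$ to $W$, with $d(x,\emptyset)=\infty$. We set
\[
H(\mu):=\sum_{j\ge0}\mu^{2^j-1}\quad(0<\mu<1),\qquad L_n:=4\,\big(32(n+1)\big)^{(n+1)/2}.
\]

The first lemma bounds the length of a nearly self-contracted sequence. The averaging comes from \cite{MP,DDDL}, and Carath\'eodory's theorem is used as in \cite[Lemma 3.1]{DDD}. An induction absorbs the perturbation.

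\begin{lemma}\label{lem:length}
Let $\kappa,\Delta>0$ and $\kappa N\Delta\le1/(2nL_n)$. Suppose that $y_0,\dots,y_N$ in Euclidean $\R^n$ satisfy
\[
\|y_{k+1}-y_k\|=\Delta,\qquad \|y_j-y_{k+1}\|^2\le(1+\kappa\Delta)\|y_j-y_k\|^2,\qquad 0\le k<j\le N.
\]
Then $N\Delta\le L_n\|y_N-y_0\|$.
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N\le1$ being trivial. Since $e^t\le1+2t$ on $[0,1]$, for $k\le i\le j$ we have
\begin{equation}\label{eq:sc}
\|y_j-y_i\|^2\le\big(1+2\kappa(i-k)\Delta\big)\|y_j-y_k\|^2\le4\|y_j-y_k\|^2 .
\end{equation}
Taking $i=j-1$ gives $\|y_j-y_k\|\ge\Delta/2$ for $j>k$.

Fix $k<N$. For $k<i<j$, put $a=y_i-y_k$ and $b=y_j-y_k$. The induction hypothesis gives $(i-k)\Delta\le L_n\|a\|$, and $\|b\|\le N\Delta$. Expanding the first inequality in \eqref{eq:sc}, we get
\[
\langle a,b\rangle\ge-\kappa(i-k)\Delta\|b\|^2\ge-\|a\|\|b\|/(2n).
\]
So the unit vectors $v_j=(y_j-y_k)/\|y_j-y_k\|$, $j>k$, have pairwise inner products at least $-1/(2n)$. Let $w$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, whence
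\[
\|w\|^2\ge\Big(1+\frac1{2n}\Big)\frac1{n+1}-\frac1{2n}=\frac1{2(n+1)}=:\theta^2 .
\]
Since $\langle w,v_j\rangle\ge\|w\|^2$, every $u\in U_k:=B[w/\|w\|,\theta/2]$ satisfies $\langle u,y_j-y_k\rangle\ge\theta\Delta/4$ for all $j>k$.

Define $m_k(u)=\min_{k\le j\le N}\langle u,y_j-y_N\rangle$. Then $m_{k+1}\ge m_k$ everywhere, and $m_{k+1}\ge m_k+\theta\Delta/4$ on $U_k$, which occupies the fraction $(\theta/4)^n$ of $B[0,2]$. By \eqref{eq:sc}, $m_N-m_0\le4\|y_N-y_0\|$ on $B[0,2]$. Averaging over this ball yields $N\Delta(\theta/4)^{n+1}\le4\|y_N-y_0\|$, as required.
\end{proof}

The second lemma is a form of Afriat's construction \cite{Af}.

\begin{lemma}\label{lem:afriat}
Let $z_k,g_k\in\R^m$, $0\le k<N$, satisfy
\begin{equation}\label{eq:afriat}
\langle g_k,z_k\rangle>0,\qquad\langle g_k,z_j\rangle<\langle g_k,z_k\rangle\quad(j>k).
\end{equation}
Then there is a convex $h:\R^m\to\R$, with $h(0)=0$ and $h\ge\|\cdot\|$, whose gradient at each $z_k$ exists and is a positive multiple of $g_k$.
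\end{lemma}
\begin{proof}
Put $h_N=\|\cdot\|$. For $k=N-1,\dots,0$, let $h_k=\max\{h_{k+1},\ell_k\}$, where $\ell_k(z)=h_{k+1}(z_k)+1+\lambda_k\langle g_k,z-z_k\rangle$. Choose $\lambda_k>0$ so large that $\ell_k$ is negative at $0$ and at all $z_j$, $j>k$. Then $h_k=h_{k+1}$ near these points and $h_k=\ell_k$ near $z_k$. Take $h=h_0$.
\end{proof}

\section{Preliminary}\label{sec:pre}

Let $D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$.

\begin{algorithm}\label{alg}
Given $\Delta\in(0,\infty]$, $\eta\ge1$ and $x_0\in\R^n$, for $k=0,1,\dots$ choose
\[
d_k\in D_\Delta(x_k)\quad\mbox{with}\quad\|d_k\|\le\eta\,d(0,D_\Delta(x_k)),
\]
and put $x_{k+1}=x_k+d_k$.
\end{algorithm}

If $0\in D_\Delta(x_k)$, the sequence is constant from $x_k$ on, and we say that the algorithm stops. For $S\subset\R^m$, put
\[
D_S(x):=\{d\in\R^n:F(x)+F'(x)d\in S\}.
\]
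Suppose that $D_C(x_k)\ne\emptyset$. We call step $k$ \emph{full} if $d(0,D_C(x_k))\le\Delta$, and \emph{truncated} otherwise. In a full step the subproblem attains the value $\min h$. Hence
\begin{equation}\label{eq:full}
D_\Delta(x_k)=\{d\in D_C(x_k):\|d\|\le\Delta\},\qquad d(0,D_\Delta(x_k))=d(0,D_C(x_k)).
\end{equation}

\subsection{Regularity}

\begin{definition}[\cite{LN}]
Let $\beta:[0,R)\to(0,\infty)$ be nondecreasing. The point $x_0$ is quasi-regular, with bound $\beta$ on $B(x_0,R)$, if
\begin{equation}\label{eq:qr}
d(0,D_C(x))\le\beta(\|x-x_0\|)\,d(F(x),C),\qquad x\in B(x_0,R).
\end{equation}
\end{definition}

Truncated steps involve the other sublevel sets of $h$ as well.

\begin{definition}
Problem \eqref{eq:p} is level-regular on $B(x_0,R)$, with constant $\beta>0$, if for every nonempty set $S=\{z:h(z)\le c\}$,
\begin{equation}\label{eq:lr}
d(y-x,D_S(x))\le\beta\,d\big(F(x)+F'(x)(y-x),S\big),\qquad x,y\in B(x_0,R).
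\end{equation}
\end{definition}

Taking $y=x$ and $S=C$ gives \eqref{eq:qr}. Level-regularity holds in both of the special cases treated in \cite{FGO}. The Robinson condition is considered in Section~\ref{sec:rob}. The other case is that of a \emph{regular} point \cite{BF}, which means that only $v=0$ satisfies $F'(x_0)^Tv=0$ and $\langle v,c-F(x_0)\rangle\le0$ for all $c\in C$. For it we use a convexity argument of Robinson \cite{Rob2}.

\begin{proposition}\label{pr:reg}
If $x_0$ is regular, then \eqref{eq:lr} holds for some $R,\beta>0$ which depend on $h$ only through $C$.
\end{proposition}
\begin{proof}
By separation, regularity implies that $0$ is interior to the convex set $F(x_0)+F'(x_0)\R^n-C$. Choose $u_i\in\R^n$ and $c_i\in C$, $0\le i\le m$, such that the points $F(x_0)+F'(x_0)u_i-c_i$ span a simplex with $0$ in its interior. By continuity, there are $R,\varepsilon>0$ such that the convex hull of the points $F(x)+F'(x)u_i-c_i$ contains $B[0,\varepsilon]$ for all $x\in B(x_0,R)$.

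Let $x,y,S$ be as in \eqref{eq:lr} and $d=y-x$. Write $F(x)+F'(x)d=z+e$, where $z$ is a nearest point of $S$. We may assume $e\ne0$. There are $u$ in the convex hull of the $u_i$ and $c\in C$ with $F(x)+F'(x)u=c-\varepsilon e/\|e\|$. For $\lambda=\|e\|/(\|e\|+\varepsilon)$,
\[
F(x)+F'(x)\big(d+\lambda(u-d)\big)=(1-\lambda)z+\lambda c\in S .
\]
Thus \eqref{eq:lr} holds with $\beta=(2R+\max_i\|u_i\|)/\varepsilon$.
\end{proof}

\subsection{The majorant condition}

\begin{definition}[\cite{FGO}]
Let $f:[0,R)\to\R$ be twice differentiable, with $f(0)=0$, $f'(0)=-1$, and $f'$ convex and strictly increasing. It is a majorant function for $F$ on $B(x_0,R)$ if
\begin{equation}\label{eq:maj}
\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$.
\end{definition}

For $t\ge0$, $\delta>0$ and $t+\delta<R$, put
\[
e_f(t,\delta):=f(t+\delta)-f(t)-f'(t)\delta=\delta^2\int_0^1(1-u)f''(t+u\delta)\,du .
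\]
As $f''$ is nondecreasing, the positive quotient $e_f(t,\delta)/\delta^2$ is nondecreasing in both variables and at most $f''(t+\delta)/2$. Integrating \eqref{eq:maj} along a segment therefore gives, for $\|x-x_0\|\le t$ and $\|d\|\le\delta$,
\begin{equation}\label{eq:taylor}
\|F(x+d)-F(x)-F'(x)d\|\le e_f(t,\delta)\,\|d\|^2/\delta^2 .
\end{equation}

By \emph{data} we mean $(R,f,\beta,\eta,\Delta,\rho)$, where $0<R<\infty$, $\rho>0$, and the other entries are as above. A problem $(F,h,x_0)$ is \emph{compatible} with the data if \eqref{eq:qr} and \eqref{eq:maj} hold and $d(F(x_0),C)\le\rho$. Starting from $s_0=0$ and $\rho_0=\rho$, define, as long as possible,
\begin{equation}\label{eq:rec}
\delta_k=\min\{\Delta,\eta\beta(s_k)\rho_k\},\qquad s_{k+1}=s_k+\delta_k,\qquad\rho_{k+1}=e_f(s_k,\delta_k).
\end{equation}
Our criterion is
\begin{itemize}
\item[{\bf (E)}] $\beta(s_k)\rho_k\le\Delta$ and $s_{k+1}<R$ for all $k\ge0$.
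\end{itemize}
When it holds, we write $s_*:=\lim s_k$ and $\Lambda:=\sup_k\eta\beta(s_k)f''(s_k)/2$. If $s_*<R$, then $\Lambda<\infty$, and the criterion can be verified in finitely many steps.

\begin{proposition}
Condition {\bf (E)} holds with $s_*<R$ if and only if, for some $k$, its inequalities hold up to index $k$, $t:=s_k+2\delta_k<R$, and $\eta\beta(t)f''(t)\delta_k\le1$.
\end{proposition}
\begin{proof}
Necessity follows from $\delta_k\to0$. Conversely, induction on $j\ge k$ gives $s_{j+1}<t$ and $\delta_{j+1}\le\eta\beta(s_{j+1})\rho_{j+1}\le\eta\beta(t)f''(t)\delta_j^2/2\le\delta_j/2\le\Delta$.
\end{proof}

The main theorem of \cite{FGO} assumes that, for some $\xi,\alpha>0$, the function $f_{\xi,\alpha}(t)=\xi+(\alpha-1)t+\alpha f(t)$ has a smallest zero $t_*$, that \eqref{eq:qr} holds on $B(x_0,t_*)$, and that, with $\rho=d(F(x_0),C)>0$,
\begin{equation}\label{eq:old}
\Delta\ge\xi\ge\eta\beta(0)\rho,\qquad\alpha\ge\frac{\eta\beta(t)}{\eta\beta(t)[f'(t)+1]+1}\quad(\xi\le t<t_*).
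\end{equation}
Its estimates use the Newton sequence $\{t_k\}$ of $f_{\xi,\alpha}$ with $t_0=0$. Put $\tau_k=t_{k+1}-t_k$.

\begin{proposition}\label{pr:compare}
Under these assumptions, {\bf (E)} holds with $R=t_*$, and
\[
\delta_k\le\tau_k,\qquad s_*-s_k\le t_*-t_k,\qquad \eta\beta(s_{k+1})\rho_{k+1}/\delta_k^2\le\tau_{k+1}/\tau_k^2 .
\]
Moreover, $\Lambda<\infty$ if $\beta$ is bounded on $[0,t_*)$, which is the case when $f_{\xi,\alpha}'(t_*)<0$.
\end{proposition}
\begin{proof}
By \cite[Section 2.2]{FGO}, $t_k$ increases strictly to $t_*$, $\tau_k\le\tau_0=\xi$, and $f_{\xi,\alpha}'<0$ on $[0,t_*)$. The last inequality in \eqref{eq:old} says that $\eta\beta(t)\le-\alpha/f_{\xi,\alpha}'(t)$, which gives the final assertion. Since $f_{\xi,\alpha}(t_{k+1})=\alpha e_f(t_k,\tau_k)$, it also gives $\eta\beta(t_{k+1})e_f(t_k,\tau_k)\le\tau_{k+1}$.

Suppose that $s_k\le t_k$ and $\eta\beta(s_k)\rho_k\le\tau_k$, as is true for $k=0$. Then $\delta_k\le\tau_k$ and $s_{k+1}\le t_{k+1}$. Monotonicity of $\beta$ and of $e_f(t,\delta)/\delta^2$ yields the third displayed inequality, hence $\eta\beta(s_{k+1})\rho_{k+1}\le\tau_{k+1}$. This completes the induction, and {\bf (E)} follows from $\tau_k\le\Delta$. The second inequality is obtained by summing the first.
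\end{proof}

\section{Semi-local analysis for the Gauss-Newton method}\label{sec:main}

We first state the exact criterion, and then the two results on small step bounds.

\begin{theorem}\label{th:main}
Let data $(R,f,\beta,\eta,\Delta,\rho)$ be given.
\begin{itemize}
\item[{\bf i)}] Assume {\bf (E)}. For every compatible problem, Algorithm~\ref{alg} is well defined. Each sequence it generates lies in $B(x_0,s_*)$, satisfies $F(x_k)+F'(x_k)d_k\in C$, and converges to a point $x_*$ with $F(x_*)\in C$. For all $k\ge0$,
\begin{equation}\label{eq:bounds}
\|d_k\|\le\delta_k,\qquad\|x_*-x_k\|\le s_*-s_k,\qquad\|d_{k+1}\|\le\frac{\eta\beta(s_{k+1})\rho_{k+1}}{\delta_k^2}\|d_k\|^2 .
\end{equation}
If $\Lambda<\infty$, then $\{x_k\}$ converges $Q$-quadratically.
\item[{\bf ii)}] Assume that $f''(0)>0$ and that $\beta$ is locally Lipschitz. If {\bf (E)} fails, there is a compatible problem, with $n=m=2$, maximum norms and polyhedral $h$, for which a sequence generated by Algorithm~\ref{alg} leaves $B(x_0,R)$. If {\bf (E)} holds and $s_*<R$, there are such a problem and a sequence with $\|d_k\|=\delta_k$ and $\|x_*-x_k\|=s_*-s_k$ for all $k$.
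\end{itemize}
\end{theorem}

By Proposition~\ref{pr:compare}, item {\bf i} contains the main theorem of \cite{FGO} and improves its $R$-quadratic rate to a $Q$-quadratic one. By item {\bf ii}, condition {\bf (E)} is exactly what keeps the iterates in the ball where the hypotheses are made. In particular, the case $\Delta<\beta(0)\rho$ requires further assumptions.

\begin{theorem}\label{th:small}
Let $\R^n$ have the Euclidean norm. Suppose that, on $B(x_0,R)$, $F'$ is $K$-Lipschitz, $K>0$, and problem \eqref{eq:p} is level-regular with constant $\beta$. Put $\kappa=\beta K$. Let $\sigma>0$ be such that $B[x_0,\sigma]$ contains a solution of \eqref{eq:inc}, and suppose that
\begin{equation}\label{eq:room}
\mu:=\eta\kappa\Delta/2<1,\qquad3\sigma+\Delta H(\mu)<R .
\end{equation}
Assume one of the following, and define $N_*$ accordingly:
\begin{itemize}
\item[{\bf a)}] $\Delta>\kappa\sigma^2$, and $N_*:=\sigma^2/[\Delta(\Delta-\kappa\sigma^2)]$;
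\item[{\bf b)}] $\kappa\sigma\le1/(8nL_n^2)$, and $N_*:=3L_n\sigma/\Delta$.
\end{itemize}
Then every sequence generated by Algorithm~\ref{alg} lies in $B(x_0,R)$ and converges $Q$-quadratically to a point $x_*$ with $F(x_*)\in C$. There is $N\le N_*$ such that all steps $k\ge N$ are full and $\|d_{N+j}\|\le\Delta\mu^{2^j-1}$ for $j\ge0$.
\end{theorem}

\begin{remark}
No solution has to be known in advance. Theorem~\ref{th:main}, applied with $\eta=1$ and $\Delta=\infty$, provides $\sigma=s_*$; see Corollary~\ref{cor:small}. Also, a majorant function makes $F'$ Lipschitz with constant $f''(r)$ on each smaller ball $B(x_0,r)$.
\end{remark}

\begin{theorem}\label{th:lower}
Let $0<\sigma\le1/100$ and $0<\Delta\le\sigma^2/100$. There are $n=m\le12/\sigma$, a smooth $F$ with $F(0)=0$, a convex $h\ge\|\cdot\|$ with $h(0)=0$, and $x_0\in B[0,\sigma]$ with the following properties, all norms being Euclidean. On $B(x_0,1/10)$, $F'$ is $2$-Lipschitz and the problem is level-regular with constant $2$. For every $\eta\ge1$, Algorithm~\ref{alg} leaves this ball and stops at a point which does not solve \eqref{eq:p}.
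\end{theorem}

\begin{remark}
In Theorem~\ref{th:lower} we have $\kappa=4$, and \eqref{eq:room} holds for $\eta=1$. So {\bf a} cannot be weakened to $\Delta\ge\kappa\sigma^2/400$, and the threshold in {\bf b} cannot be independent of $n$. We do not determine the best constant in {\bf a} or the best dependence on $n$ in {\bf b}.
\end{remark}

\subsection{Proof of convergence}\label{sec:conv}

In both convergence theorems the rate comes from the following observation.

\begin{lemma}\label{lem:Q}
If $x_k\to x_*$ and $\|d_{k+1}\|\le c\|d_k\|^2$ for large $k$, then $\|x_{k+1}-x_*\|\le6c\|x_k-x_*\|^2$ for large $k$.
\end{lemma}
\begin{proof}
Eventually $c\|d_k\|\le1/3$. Then $\|x_{k+1}-x_*\|\le\frac32\|d_{k+1}\|\le\frac32c\|d_k\|^2\le\frac12\|d_k\|$. Hence $\|d_k\|\le2\|x_k-x_*\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, item {\bf i}]
Suppose that $\|x_k-x_0\|\le s_k$ and $d(F(x_k),C)\le\rho_k$, as is true for $k=0$. By \eqref{eq:qr} and {\bf (E)}, step $k$ is full. By \eqref{eq:full}, $d_k$ exists, belongs to $D_C(x_k)$, and satisfies
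\[
\|d_k\|\le\min\{\Delta,\ \eta\beta(s_k)d(F(x_k),C)\}\le\delta_k .
\]
Thus $\|x_{k+1}-x_0\|\le s_{k+1}$, and \eqref{eq:taylor} gives
\[
d(F(x_{k+1}),C)\le\rho_{k+1}\|d_k\|^2/\delta_k^2\le\rho_{k+1}.
\]
By induction both displays hold for all $k$. Since $\sum\delta_k=s_*<\infty$, they imply convergence and \eqref{eq:bounds}. Passing to the limit in $F(x_k)+F'(x_k)d_k\in C$ gives $F(x_*)\in C$. The last coefficient in \eqref{eq:bounds} is at most $\Lambda$, so Lemma~\ref{lem:Q} applies when $\Lambda<\infty$.
\end{proof}

For the rest of this subsection the hypotheses of Theorem~\ref{th:small} are in force. The next lemma controls a truncated step without any quantitative information on $h$. When $F$ is the identity and $y$ is a solution, it reduces to \cite[Theorem 8.1(ii)]{GLRR}.

\begin{lemma}\label{lem:fejer}
Let $x_k\in B(x_0,R)$, let step $k$ be truncated, and put $S_k=\{z:h(z)\le h(F(x_k)+F'(x_k)d_k)\}$. Then $\|d_k\|=\Delta$ and, for all $y\in B(x_0,R)$,
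\begin{equation}\label{eq:fejer}
\|y-x_{k+1}\|^2\le(1+\kappa\Delta)\|y-x_k\|^2-\Delta^2+2\beta\Delta\,d(F(y),S_k).
\end{equation}
\end{lemma}
\begin{proof}
The set $D=D_{S_k}(x_k)$ is closed and convex, and contains $d_k$. A point of $D\cap B(0,\Delta)$ would be a local, hence global, minimizer of the convex function $d\mapsto h(F(x_k)+F'(x_k)d)$. As $D_C(x_k)\ne\emptyset$, it would lie in $D_C(x_k)$, and the step would be full. Therefore $\|d_k\|=\Delta$ and $d_k$ is the projection of $0$ onto $D$. So $\langle d_k,d\rangle\ge\Delta^2$ for all $d\in D$.

By \eqref{eq:lr} and the Lipschitz condition, $d(y-x_k,D)\le\beta\,d(F(y),S_k)+\kappa\|y-x_k\|^2/2$. Consequently,
\[
\langle d_k,y-x_k\rangle\ge\Delta^2-\beta\Delta\,d(F(y),S_k)-\kappa\Delta\|y-x_k\|^2/2 .
\]
Substitute this into $\|y-x_{k+1}\|^2=\|y-x_k\|^2-2\langle d_k,y-x_k\rangle+\Delta^2$.
\end{proof}

\begin{lemma}\label{lem:first}
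There is $N\le N_*$ such that $x_0,\dots,x_N\in B[x_0,3\sigma]$ and step $N$ is full.
\end{lemma}
\begin{proof}
Let $\bar x\in B[x_0,\sigma]$ solve \eqref{eq:inc}. Every step from a point of $B(x_0,R)$ is full or truncated. Since $C\subset S_k$, a truncated one satisfies
\begin{equation}\label{eq:fejer2}
\|\bar x-x_{k+1}\|^2\le(1+\kappa\Delta)\|\bar x-x_k\|^2-\Delta^2 .
\end{equation}
Under {\bf a}, each truncated step from $B[\bar x,\sigma]$ decreases $\|\bar x-x_k\|^2$ by at least $\Delta(\Delta-\kappa\sigma^2)$, which proves the claim.

Assume {\bf b}. If $\Delta>\sigma$, then $\kappa\sigma^2\le\Delta/2$, and case {\bf a} gives $N\le2\sigma^2/\Delta^2\le3L_n\sigma/\Delta$. So let $\Delta\le\sigma$ and $J=\lfloor3L_n\sigma/\Delta\rfloor+1$. Then
\[
\kappa J\Delta\le4L_n\kappa\sigma\le1/(2nL_n).
\]
If $k\le J$ and all steps before $k$ are truncated, \eqref{eq:fejer2} gives inductively $\|\bar x-x_k\|\le e^{\kappa k\Delta/2}\sigma\le2\sigma$, so $x_k\in B[x_0,3\sigma]$. It remains to exclude that steps $0,\dots,J-1$ are all truncated.

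Suppose they are. For $k<J$ we have $d(F(x_{k+1}),S_k)\le K\Delta^2/2$. By \eqref{eq:lr}, $d(0,D_{S_k}(x_{k+1}))\le\kappa\Delta^2/2<\Delta$. So the optimal values of the subproblems do not increase, that is, $S_0\supset S_1\supset\dots\supset S_{J-1}$. For $k<j\le J$ it follows that
\[
2\beta\Delta\,d(F(x_j),S_k)\le2\beta\Delta\,d(F(x_j),S_{j-1})\le\kappa\Delta^3\le\Delta^2 .
\]
By \eqref{eq:fejer} with $y=x_j$, Lemma~\ref{lem:length} applies to $x_0,\dots,x_J$. It gives $J\Delta\le3L_n\sigma$, contrary to the choice of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
If step $k$ is full and $x_k,x_{k+1}\in B(x_0,R)$, then
\[
\eta\,d(0,D_C(x_{k+1}))\le\eta\kappa\|d_k\|^2/2=\mu\|d_k\|^2/\Delta<\Delta .
\]
Hence step $k+1$ is full and $\|d_{k+1}\|\le\mu\|d_k\|^2/\Delta$. Start from the index $N$ of Lemma~\ref{lem:first}. By induction and \eqref{eq:room}, all later steps are full, $\|d_{N+j}\|\le\Delta\mu^{2^j-1}$, and the iterates stay in $B(x_0,R)$. They converge to some $x_*$, and $F(x_*)\in C$ because $F(x_k)+F'(x_k)d_k\in C$ for $k\ge N$. Lemma~\ref{lem:Q} gives the rate.
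\end{proof}

\subsection{Proof of optimality}\label{sec:opt}

In the first construction, one component of $F$ produces the largest permitted residual, and a second, very small component forces the longest permitted step.

\begin{proof}[Proof of Theorem~\ref{th:main}, item {\bf ii}]
If {\bf (E)} fails, let $N$ be the first index at which it fails and put $r=s_N$. Otherwise put $r=s_*$. In both cases $r<R$. Let $\pi$ be the projection of $\R$ onto $[0,r]$, and set
\[
g(p)=\int_0^pf'(\pi(t))\,dt,\qquad b(p)=\beta(\pi(p)),\qquad\psi(p)=\int_0^p\frac{dt}{b(t)} .
\]
Then $g$ is convex, $g=f$ on $[0,r]$, and $g'$ and $\psi'$ are bounded and Lipschitz. We shall choose $c\in\R$ and $\tau>0$, then $M\ge1/\beta(0)+\sup|g'|$, and finally $\varepsilon>0$. Let $x_0=0$ and, for $x=(p,q)$,
\[
w=\rho+g(p)-Mq,\qquad F(x)=\big(w,\ \varepsilon w(w+\psi(p)+c)\big).
\]
Let $h(z)=\tau|z_1|+\max\{0,-z_2/\varepsilon\}$, so that $C=\{0\}\times[0,\infty)$.

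We describe a point by $(p,w)$, and a step $d=(u,u')$ by $(u,v)$, where $v=w+g'(p)u-Mu'$. The step leads to the point described by $(p+u,\ v+g(p+u)-g(p)-g'(p)u)$. With $a=2w+\psi(p)+c$, differentiation gives
\begin{equation}\label{eq:lin}
F(x)+F'(x)d=\Big(v,\ \varepsilon\big[av-w\big(w-u/b(p)\big)\big]\Big).
\end{equation}

\emph{Compatibility.} By \eqref{eq:lin}, $d\in D_C(x)$ if and only if $v=0$ and $wu\ge b(p)w^2$. If $v=0$ and $|u|\ge b(p)|w|$, the bound on $M$ gives $|u'|\le|u|$, so $\|d\|=|u|$. Hence, on $B(0,R)$,
\[
d(0,D_C(x))=b(p)|w|\le\beta(\|x\|)\,d(F(x),C).
\]
For maximum norms, \eqref{eq:maj} can be checked row by row. Let $y=(p',q')$. The smaller of $\pi(p),\pi(p')$ is at most $\|x\|$, and they differ by at most $\|y-x\|$. As $f'$ is convex and increasing, the first row satisfies \eqref{eq:maj}. The second row is $\varepsilon$ times a map which is Lipschitz on $B(0,R)$. For small $\varepsilon$ its Lipschitz constant is at most $f''(0)$, so it satisfies \eqref{eq:maj} too. Also $d(F(0),C)=\rho$ for small $\varepsilon$. Thus, whatever $c,\tau,M$ are, some $\varepsilon$ makes the problem compatible.

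\emph{Full steps.} Let $x_k$ be described by $(s_k,\rho_k)$, with $s_k\le r$ and $\beta(s_k)\rho_k\le\Delta$. By the above and \eqref{eq:full}, the algorithm may take $(u,v)=(\delta_k,0)$, a step of norm $\delta_k$. The next point has $p=s_{k+1}$, and it has $w=\rho_{k+1}$ if $s_{k+1}\le r$. Along such steps $\|x_j-x_k\|=|s_j-s_k|$, by the first coordinate and the triangle inequality. With $c=0$ and $\tau=1$, this proves the assertion when {\bf (E)} holds. It also proves it when $\beta(s_N)\rho_N\le\Delta$ and $s_{N+1}\ge R$.

\emph{Truncated steps.} In the remaining case, $\beta(s_N)\rho_N>\Delta$, and full steps lead to $(p_N,w_N)=(s_N,\rho_N)$. Fix an integer $J\ge R/\Delta$ and put $W=\max\{\rho_N,2\Delta/\beta(0),R/\beta(0)\}$. Choose $\tau\in(0,\rho_N)$ and $c<0$ with
\[
\frac{\rho_N(\rho_N-\Delta/b(s_N))}{2\tau}\ge6^JW,\qquad c=2\tau-2\rho_N-\psi(s_N).
\]
For $k\ge N$, as long as $p_k<R$, take the step $(\Delta,v_k)$, where
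\[
v_k=w_k\big(w_k-\Delta/b(p_k)\big)/a_k,\qquad a_k=2w_k+\psi(p_k)+c .
\]
Convexity of $g$ gives $w_{k+1}\ge v_k$. Since $a_N=2\tau$, we have $w_{N+1}\ge6^JW$. If $k>N$, $p_k<R$ and $w_k\ge W$, then $2\tau\le a_k\le3w_k$ and $v_k\ge w_k/6$. After at most $J$ steps $p_k\ge R$. So throughout these steps $w_k>0$, $v_k>0$ and $a_k\ge2\tau$.

These finitely many numbers do not depend on $M$. Choose $M$ so large that all these steps have $|u'|\le\Delta$. By \eqref{eq:lin}, for $\|d\|\le\Delta$,
\[
h(F(x_k)+F'(x_k)d)=\tau|v|+\max\Big\{0,\ a_k(v_k-v)+\frac{w_k(\Delta-u)}{b(p_k)}\Big\}\ge\tau v_k,
\]
with equality only at $(u,v)=(\Delta,v_k)$. Hence the algorithm takes precisely these steps, and it leaves $B(0,R)$.
\end{proof}

For Theorem~\ref{th:lower} we make the iterates turn from each coordinate axis to the next, moving slightly away from the solution at every turn. The next lemma describes one turn.

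\begin{lemma}\label{lem:arc}
Let $0<r\le1/8$ and $0<\Delta\le r^2/100$. There is a finite path in $[0,1/7]^2$ from a point $(r',0)$, with $0<r'\le r-r^2/12$, to $(0,r)$, such that each step, written as going from $(p+a,q-b)$ to $(p,q)$, satisfies
\begin{equation}\label{eq:arc}
a^2+b^2=\Delta^2,\qquad a\ge2\Delta q>0,\qquad0\le bq\le(1+q-\Delta)ap .
\end{equation}
\end{lemma}
\begin{proof}
We build the path backwards from $y_0=(0,r)$. Given $y_j=(p_j,q_j)$ with $q_j>0$, let $(a_j,b_j)$ be the vector of length $\Delta$ in the direction of $(q_j,(1+q_j-\Delta)p_j)$. If $b_j\ge q_j$, call the step final and replace this vector by $((\Delta^2-q_j^2)^{1/2},q_j)$; this neither decreases $a_j$ nor increases $b_j$. Put $y_{j+1}=(p_j+a_j,q_j-b_j)$. The first and third relations in \eqref{eq:arc} hold by construction. For a step which is not final,
\[
\|y_{j+1}\|^2-\|y_j\|^2=\Delta^2+2\Delta a_jp_j-2a_jp_jq_j .
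\]

Put $\Sigma_j=\sum_{l<j}2a_lp_lq_l$. Suppose that the steps $l<j$ are not final and have $p_l\le2r$. Since $a_l+b_l\ge\Delta$, we get $j\Delta\le p_j+r\le4r$. Also $\Delta^2+2\Delta a_lp_l\le3\Delta^2/2$. Hence
\begin{equation}\label{eq:rad}
r^2-\Sigma_j\le\|y_j\|^2\le r^2+6r\Delta-\Sigma_j .
\end{equation}
In particular $\|y_j\|\le r+3\Delta\le1.01r$, so $p_j\le2r$. By induction, the construction ends at some $y_J=(r',0)$, and \eqref{eq:rad} holds for all $j<J$. All points have norm at most $r+4\Delta<1/7$. The direction vectors above therefore have norm at most $1/2$, which gives $a_j\ge2\Delta q_j$.

For $j<J$ we have $\Sigma_j\le rp_j^2\le r^2/7$. If also $p_j\le3r/4$, then $q_j^2\ge(6/7-9/16)r^2$, so $q_j\ge r/2>\Delta$ and step $j$ is not final. Thus there is a first index $i\le J-1$ with $p_i>3r/4$, and
\[
\Sigma_{J-1}\ge\frac r2\sum_{l<i}2a_lp_l=\frac r2\Big(p_i^2-\sum_{l<i}a_l^2\Big)\ge\frac r2\,p_i(p_i-\Delta)\ge\frac{r^3}4 .
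\]
By \eqref{eq:rad}, $0<r'\le\|y_{J-1}\|+\Delta\le r+4\Delta-r^2/8\le r-r^2/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:arc} with $r=1/8$, then with $r'$ in place of $r$, and so on, until the radius is at most $\sigma$. Each application increases $1/r$ by at least $1/12$. So their number $I$ satisfies $8+(I-1)/12<1/\sigma$, and $n:=I+2\le12/\sigma$. List the radii in increasing order as $r_1\le\sigma,\ r_2,\dots,r_{I+1}=1/8$. Let $e_1,\dots,e_n$ be the standard basis. Place the $i$th path in the plane of $e_i,e_{i+1}$, where it joins $r_ie_i$ to $r_{i+1}e_{i+1}$. Together the paths form a sequence $x_0,\dots,x_N$ with steps $d_k$ of length $\Delta$.

Writing coordinates as superscripts, with $x^{n+1}:=0$, define
\[
F^l(x)=x^l(1-x^{l+1}),\qquad l=1,\dots,n .
\]
Then $F(0)=0$, $F'(0)$ is the identity, and $F'$ is $2$-Lipschitz. So $\|F'(x)^{-1}\|\le2$ on $B(0,1/4)\supset B(x_0,1/10)$, and \eqref{eq:lr} holds there with $\beta=2$ for every $h$. Put
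\[
z_k=F(x_k)+F'(x_k)d_k,\qquad g_k=-(F'(x_k)^T)^{-1}d_k .
\]
We verify \eqref{eq:afriat}. Let step $k$ belong to the $i$th path, with $p,q,a,b$ as in \eqref{eq:arc}. Put $r=r_{i+1}$, $\omega=1-q+b$ and $\gamma=a(p+a)/\omega-b$. Using $(F'(x)^Tg)^l=(1-x^{l+1})g^l-x^{l-1}g^{l-1}$, where the last term is absent for $l=1$, we find
\[
z_k=\big(p(1-q)-ab\big)e_i+qe_{i+1},\qquad g_k=\frac a\omega e_i+\gamma\big(e_{i+1}+(q-b)e_{i+2}\big).
\]
The last step of the path has $p=b=0$ and $a=\Delta$, and the others have $p\ge\Delta$. Hence all coordinates of $z_k$ lie in $[0,1/7]$, and the last step has $z_k=re_{i+1}$.

\emph{Positivity.} We have
\begin{equation}\label{eq:gz}
\langle g_k,z_k\rangle=\frac a\omega\big(p+a(q-b)\big)-bq>0 .
\end{equation}
For $p=0$ this follows from $b=0$. For $p>0$ it follows from \eqref{eq:arc} and $1+q-\Delta<1+q-b\le1/\omega$.

\emph{Later steps of the same path.} Let such a step $j$ have parameters $P,Q,A,B$. Then $Q\ge q$ and $p-P\ge A\ge2\Delta Q$, so $(p-P)(1-Q)>aQ$. Therefore
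\[
\langle g_k,z_j\rangle\le\frac a\omega\big(p-(p-P)(1-Q)+aQ\big)-bQ<\frac{ap}\omega-bq\le\langle g_k,z_k\rangle .
\]
Considering the last step of the path, we obtain $\gamma r\le\langle g_k,z_k\rangle$. Together with \eqref{eq:gz}, this gives
\begin{equation}\label{eq:seg}
\gamma t<\langle g_k,z_k\rangle,\qquad0\le t<r .
\end{equation}

\emph{Steps of later paths.} For such a step $j$, $\langle g_k,z_j\rangle=\gamma t$ with $t=z_j^{i+1}+(q-b)z_j^{i+2}\ge0$. If it belongs to path $i+1$ and ends at $(P,Q)$, then $P<r$ and $t\le P(1-Q)+rQ<r$. Otherwise $z_j^{i+1}=0$ and $t\le r/7$. So \eqref{eq:seg} completes the proof of \eqref{eq:afriat}.

Let $h$ be given by Lemma~\ref{lem:afriat}. The convex function $\varphi(d)=h(F(x_k)+F'(x_k)d)$ has gradient $-\lambda_kd_k$ at $d_k$, with $\lambda_k>0$. For $d\in B[0,\Delta]$ other than $d_k$,
\[
\varphi(d)\ge\varphi(d_k)+\lambda_k\big(\Delta^2-\langle d_k,d\rangle\big)>\varphi(d_k).
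\]
Thus $D_\Delta(x_k)=\{d_k\}$, and the algorithm generates $x_0,\dots,x_N$.

The point $x_N=e_{I+1}/8$ lies outside $B[x_0,1/10]$ and differs from the earlier iterates. With a smooth cutoff, modify $F$ in a small neighborhood of $x_N$ so that it equals the constant $x_N$ near that point. The algorithm then stops at $x_N$, while $h(F(x_N))>0=h(F(0))$.
\end{proof}

\section{Special cases}\label{sec:special}

In this section $F'$ is $K$-Lipschitz on $B(x_0,R)$ and $d(F(x_0),C)\le\rho$. We take $f(t)=Kt^2/2-t$, so that $\rho_{k+1}=K\delta_k^2/2$.

\subsection{Convergence results for regular starting point}

By Proposition~\ref{pr:reg}, a constant bound $\beta$ is available near a regular point.

\begin{corollary}\label{cor:lip}
Let \eqref{eq:qr} hold with constant $\beta$. Put $\delta=\min\{\Delta,\eta\beta\rho\}$ and $\nu=\eta\beta K\delta/2$. Then {\bf (E)} is equivalent to
\[
\beta\rho\le\Delta,\qquad\nu<1,\qquad\delta H(\nu)\le R .
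\]
In this case $\|d_k\|\le\delta\nu^{2^k-1}$, and $\{x_k\}$ converges $Q$-quadratically to a solution of \eqref{eq:inc}.
\end{corollary}
\begin{proof}
We have $\delta_0=\delta$ and $\eta\beta\rho_{k+1}=\nu\delta_k^2/\delta$. If $\nu\ge1$, all $\delta_k$ are at least $\delta$, and {\bf (E)} fails. If $\nu<1$, then $\eta\beta\rho_k=\delta_k=\delta\nu^{2^k-1}<\Delta$ for $k\ge1$. This gives the equivalence. The rest is Theorem~\ref{th:main}, with $\Lambda=\eta\beta K/2$.
\end{proof}

The criterion of \cite{FGO} requires $\rho\le1/(\eta^2\beta^2K)$. For $R$ large enough, Corollary~\ref{cor:lip} allows $\rho<2/(\eta^2\beta^2K)$ for any $\Delta\ge\beta\rho$, and $\rho<2/(\eta\beta^2K)$ for $\Delta=\beta\rho$. For nonsingular equations with $\eta=1$, the sufficiency of the constant $2$ is Mysovskikh's theorem.

\begin{corollary}\label{cor:small}
Let $\R^n$ be Euclidean and let \eqref{eq:lr} hold. Suppose that $\xi\ge\eta\beta\rho$, $\eta\beta K\xi\le1$ and $R\ge7\xi$. Then Algorithm~\ref{alg} converges $Q$-quadratically to a solution of \eqref{eq:inc} whenever
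\[
\Delta\ge\min\{\xi,\ 3\beta K\xi^2\}.
\]
If also $\beta K\xi\le1/(14nL_n^2)$, it does so for every $\Delta\in(0,\infty]$.
\end{corollary}
\begin{proof}
Note that $H(1/2)<1.7$. For $\Delta\ge\xi$, apply Corollary~\ref{cor:lip}. Applied with $\Delta=\infty$, that corollary also provides a solution within distance $\sigma:=1.7\xi$ of $x_0$. For $\Delta<\xi$ we have $\mu<1/2$ and $3\sigma+\Delta H(\mu)<7\xi$, so \eqref{eq:room} holds. The two stated conditions then imply {\bf a} and {\bf b} of Theorem~\ref{th:small}, respectively.
\end{proof}

\begin{corollary}
Let $\R^n$ be Euclidean, let $\bar x$ be a regular solution of \eqref{eq:inc}, and let $F'$ be Lipschitz near $\bar x$. There is a neighborhood of $\bar x$, depending only on $F$, $C$ and $\eta$, from which Algorithm~\ref{alg} converges $Q$-quadratically to a solution of \eqref{eq:inc} for every $\Delta\in(0,\infty]$ and every convex $h$ with minimizer set $C$.
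\end{corollary}
\begin{proof}
By Proposition~\ref{pr:reg}, \eqref{eq:lr} and the Lipschitz condition hold on some ball $B(\bar x,2R)$, with the same constants for all such $h$. Fix $\xi>0$ satisfying all the upper bounds on $\xi$ in Corollary~\ref{cor:small}. That corollary applies to every $x_0\in B(\bar x,R)$ with $\eta\beta\,d(F(x_0),C)<\xi$.
\end{proof}

\subsection{Convergence results under the Robinson condition}\label{sec:rob}

Let $C$ be a cone, and assume that the convex process $T_{x_0}d=F'(x_0)d-C$ is onto. Put $\beta_0=\|T_{x_0}^{-1}\|$, and assume $\beta_0>0$. Robinson's perturbation theorem \cite[Theorem 1]{Rob} gives the following. If $x\in B(x_0,R)$ and $t=\|x-x_0\|<1/(\beta_0K)$, then for each $e\in\R^m$ there is $u$ with
\[
F'(x)u\in-e+C,\qquad\|u\|\le\beta(t)\|e\|,\qquad\beta(t):=\frac{\beta_0}{1-\beta_0Kt}.
\]
Every closed convex $S\supset C$ satisfies $S+C\subset S$. So $F(x)+F'(x)d\in S+e$ implies $d+u\in D_S(x)$. Hence \eqref{eq:qr} holds with this bound. Likewise, \eqref{eq:lr} holds with the constant $\beta(R)$ if $R<1/(\beta_0K)$, so Theorem~\ref{th:small} and Corollary~\ref{cor:small} are available. Theorem~\ref{th:main} gives the following.

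\begin{corollary}
Let $R=1/(\beta_0K)$, $\beta_0\rho\le\Delta$, and
\[
\beta_0K\min\{\Delta,\eta\beta_0\rho\}\le a_*:=\frac4{4+\eta+\sqrt{\eta^2+8\eta}} .
\]
Then Algorithm~\ref{alg} converges to a solution of \eqref{eq:inc}, and it does so $Q$-quadratically if the last inequality is strict.
\end{corollary}
\begin{proof}
The number $a_*$ is the root in $(0,1)$ of $\eta a=2(1-a)^2$. Put $a_k=\delta_k/(R-s_k)$, so that $a_0\le a_*$. If $a_k\le a_*$, then $R-s_{k+1}=(1-a_k)(R-s_k)>0$ and
\[
\eta\beta(s_{k+1})\rho_{k+1}=\frac{\eta a_k}{2(1-a_k)}\,\delta_k\le\delta_k\le\Delta,\qquad a_{k+1}=\frac{\eta a_k}{2(1-a_k)^2}\,a_k\le a_k .
\]
Thus {\bf (E)} holds. If $a_0<a_*$, then $a_k$ decreases at least geometrically. So $\prod(1-a_k)>0$ and $s_*<R$.
\end{proof}

The corresponding criterion in \cite{FGO} is $\beta_0K\xi\le1/(1+\eta)$, with $\Delta\ge\xi\ge\eta\beta_0\rho$. For $\eta=1$ both thresholds equal Kantorovich's constant $1/2$, and $a_*>1/(1+\eta)$ for every $\eta>1$. Constants of the same algebraic form arise for Newton's method under a center-Lipschitz condition; see \cite{AH}.

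\end{document}
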